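# The Price of Local Differential Privacy for Exploration with Rich Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In tabular reinforcement learning, $\varepsilon$-local differential privacy (LDP) turns a regret of order $\sqrt K$ into one of order $\sqrt K/\varepsilon$. The applications that call for privacy, however, have very large observation spaces. We determine the price of LDP in block MDPs, where such observations are driven by a few hidden states. Suppose that privately predicting a function of the hidden state to accuracy $\alpha$ takes $d/(\alpha\varepsilon)^2$ users. We show that an $\alpha$-optimal policy can be found in $d^2/(\alpha\varepsilon)^2$ episodes and that regret $(dK/\varepsilon)^{2/3}$ is achievable, up to logarithms and a polynomial in the size of the hidden MDP. We prove matching worst-case lower bounds for both. Privacy therefore changes the exponent of the regret, and exploration squares the complexity of prediction. The upper bounds use one fixed randomizer that never reads an observation, while the lower bounds allow arbitrary adaptive randomizers. Finally, we show that in low-rank MDPs the gap between private exploration and private prediction is superpolynomial.

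## 1 Introduction

A personalized service that learns by reinforcement learning (RL) relies on data that its users may not want to disclose. Garcelon, Perchet, Pike-Burke and Pirotta [1] addressed this with local differential privacy [2, 3]. Each user runs the learner's policy on their own device and returns only a randomized message. For tabular MDPs, they showed that the regret after $K$ episodes scales as $\sqrt K/\varepsilon$, so the cost of privacy is multiplicative.

The states in their motivating examples are medical records and browsing histories, which cannot be tabulated. A standard model for such data is the block MDP [4], in which each observation is emitted by one of a few hidden states. Without privacy, regret $\widetilde O(\sqrt K)$ remains possible, with only a polylogarithmic dependence on the number of candidate decoders [5]. Under LDP this must fail, because even supervised learning can become exponentially harder [3]. The meaningful question is therefore a relative one. *Given the cost of private prediction, what is the cost of private exploration?*

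**Contributions.** Let $d$ be the complexity of private regression for the observation model (Asm. 2).

**1)** We prove lower bounds of $\widetilde\Omega(d^2/(\alpha\varepsilon)^2)$ episodes and $\widetilde\Omega(\min\{K,(dK/\varepsilon)^{2/3}\})$ regret, with four hidden states, three actions and horizon $O(\log d)$ (Thm. 3). With horizon one, $\widetilde O(d/(\alpha\varepsilon)^2)$ episodes suffice, so the square is due to exploration.

**2)** We match both bounds for every observation model, with no reachability or separation assumption (Thm. 7).

**3)** We do so in the non-interactive protocol of [1], with a single randomizer that reads only actions and rewards (Prop. 5).

**4)** We show that the block structure is needed. In MDPs of rank two, $d^{\widetilde\Omega(\log d)}$ episodes can be necessary although private regression is polynomial in $d$ (Thm. 4).

**Related Work.** Tabular LDP regret was studied further in [6, 7]. Richard [8] proved bounds $\Omega(HS\sqrt{AK}/\varepsilon)$ and $\widetilde O(H^2S^2\sqrt{AK}/\varepsilon)$, and [9] strengthened the dependence of the lower bound on $H$. All these bounds are polynomial in the number of observations. Linear mixture MDPs with known features are treated in [10]. General function approximation has been studied under joint privacy [11], which trusts the learner. Chen and Rakhlin [12] bound the complexity of general LDP decision problems through a variational quantity and apply it to contextual bandits. We know of no earlier published rates for block MDPs under LDP.

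Without privacy, exploration and prediction have been compared in terms of computation. Golowich, Moitra and Rohatgi [13] separate them under a cryptographic assumption, and show that a black-box regression oracle does not suffice for efficient RL. Rohatgi and Foster [14] identify regression on pairs of observations as a minimal oracle for block MDPs, and give a cryptographic separation for low-rank MDPs. Our lower bounds are unconditional and statistical. Our upper bound is consistent with [13] because it looks inside the regression protocol.

We borrow several tools. Running a statistical query learner on random labels, and bounding its progress by Bessel's inequality, go back to [15, 16]. The simulation of randomizers by rejection sampling is from [3, 17]. Policy covers built layer by layer, and their truncated analysis, come from [4, 18, 19]. The general equivalence between LDP and statistical queries [3] loses polynomial factors, so we work with the randomizers directly to obtain exact exponents.

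## 2 Preliminaries

An *emission* is a list $O(\cdot|1),\dots,O(\cdot|S)$ of distributions with disjoint supports on an observation space $\mathcal X$. Its *decoder* $\phi$ maps an observation to the state that emits it. The learner knows a family $\mathcal O$ of emissions, for example all those whose decoder lies in a given class.

A *block MDP over $\mathcal O$* has horizon $H$, $A\ge2$ actions and unknown emissions $O_1,\dots,O_H\in\mathcal O$. The hidden state $s_1$ has a fixed unknown law. At step $h$ the user observes $x_h\sim O_h(\cdot|s_h)$ and plays $a_h$. The user then receives a reward $r_h\in[0,1]$ with mean $r_h(s_h,a_h)$ and moves to $s_{h+1}\sim p_h(\cdot|s_h,a_h)$.

We identify a function $f$ of the hidden state with $f\circ\phi$. We write $\mu(F)=\int F\,d\mu$, $\|F\|_\mu=\mu(|F|)$ and $P_hF(x,a)=\mathbb E[F(x_{h+1})\mid x_h=x,a_h=a]$. For every $F$, the function $P_hF(\cdot,a)$ depends only on the hidden state.

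**The interaction protocol.** In episode $k$ the learner sends a policy $\pi_k$ to a new user, who executes it and returns one message. The learner sees nothing else. With $V^\pi$ the expected total reward of $\pi$ and $V^\star=\sup_\pi V^\pi$, the regret is
$$\Delta(K)=\sum_{k=1}^K(V^\star-V^{\pi_k}).$$

### 2.1 Local Differential Privacy and Private Regression

Throughout, $0<\varepsilon\le1$.

**Definition 1.** A randomizer with output density $\mathcal R(\cdot|X)$ on input $X$ is *$\varepsilon$-LDP* if $\mathcal R(z|X)\le e^\varepsilon\mathcal R(z|X')$ for all $z,X,X'$. A protocol is $\varepsilon$-LDP if each user sends one message, produced by such a randomizer.

In RL the input is the whole trajectory. In [1] the randomizer is fixed in advance, and our upper bound respects this. Our lower bounds let the randomizer depend on earlier messages, and allow randomized history-dependent policies.

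A *regression instance* over $\mathcal O$ consists of a mixture $D=\sum_sp_sO(\cdot|s)$ with $O\in\mathcal O$ and a function $f:[S]\to[0,1]$. Each user holds an independent pair $(x,y)$ with $x\sim D$ and $y\sim\mathrm{Ber}(f(x))$.

**Assumption 2.** For each $n$ there is an $(\varepsilon/15)$-LDP protocol $\mathsf{Reg}_n$ with $n$ users, possibly with adaptively chosen randomizers, that outputs $\hat f:\mathcal X\to[0,1]$ with $\mathbb E\|\hat f-f\|_D\le\rho(n)$ on every regression instance. Enlarging $\rho$ if necessary, we take $\rho(n)\ge3/(\varepsilon\sqrt n)$.

We say that $\mathcal O$ has *regression complexity* $d$ if this holds with $\rho(n)=\sqrt{d/n}/\varepsilon$ for all $n\le K$.

## 3 Lower Bounds

In our hard family $\mathcal O_d$, an observation is a sparse list of about $d$ rated items, of which one unknown item matters. For $q\in\{1/2,1/4,\dots\}$, let $\nu_q$ be the product law on $\{-1,0,1\}^{d/q}$ whose coordinates equal $1$ and $-1$ with probability $q/2$ each. For each $q$ and each $\theta\in[d/q]$, the family contains this emission:

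- state $s\in\{-1,0,1\}$ emits $(\mathrm{in},v)$, with $v\sim\nu_q$ conditioned on $v_\theta=s$;
- state $\bot$ emits $(\mathrm{out},v)$, with $v\sim\nu_q$.

This family has regression complexity $O(d\ln^4(2dK))$, by Prop. 8.

**Theorem 3 (Lower bound).** *Let $d\ge4$ be an integer, $A=3$ and $H=\lceil5\log_2d\rceil+1$. For every $K$ and every $\varepsilon$-LDP algorithm, there is a block MDP over $\mathcal O_d$ on which*
$$\mathbb E\Delta(K)\ge\frac1{12800}\min\Big\{K,\Big(\frac{dK}{\varepsilon H}\Big)^{2/3}\Big\}.$$
*Moreover, let $\alpha\in\{1/2,1/4,\dots\}$. If an $\varepsilon$-LDP algorithm outputs $\hat\pi$ after at most $(d/(80\varepsilon H\alpha))^2$ episodes, then $\mathbb E[V^\star-V^{\hat\pi}]\ge\alpha/4$ on some such MDP.*

The proof (App. A) uses a combination lock. As in the open-loop indistinguishable MDPs of [13], blind play reveals nothing about the combination. We tune the sparsity of each layer so that the data are informative only about *pairs* of hidden items, which produces the factor $d^2$. Entering the lock is profitable for only an $\alpha$ fraction of users, and the learner cannot tell which. Information therefore has a constant cost, as in partial monitoring [20], which produces the exponent $2/3$.

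The instances in the proof involve only $\mathrm{poly}(d,K)$ decoders. Without privacy their regret is thus $\sqrt K\,\mathrm{polylog}(dK)$ [5].

Our second bound concerns a slightly larger model. Call an MDP *$\Phi$-low-rank* if its rewards and transitions at step $h$ depend on $x_h$ only through $\phi_h(x_h)$, for some $\phi_h\in\Phi$. The law of $x_{h+1}$ is otherwise arbitrary.

**Theorem 4 (Low-rank MDPs).** *For every $k\ge3$ there are a class $\Phi$ of at most $2^k$ binary decoders and a number $d=\exp(\Theta(\sqrt k\ln^{3/2}k))$ with the following properties.*

1. *Under every law of $x$, private regression over $\Phi$ to expected error $\alpha$ takes $\mathrm{poly}(d,1/\alpha)/\varepsilon^2$ users.*
2. *If $K\le2^k/(72\varepsilon k)^2$, every $\varepsilon$-LDP algorithm has $\mathbb E\Delta(K)\ge K/4$ on some $\Phi$-low-rank MDP with rank two, $A=2$ and $H=k$.*

Here $2^k=d^{\widetilde\Omega(\log d)}$, whereas $\mathrm{poly}(k)$ episodes give constant accuracy without privacy [21]. This is an unconditional LDP counterpart of the separation in [14]. The proof is in App. B.

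## 4 Exploration with a Fixed Randomizer

An upper bound faces two obstacles. A fixed randomizer must be chosen before anything is known about which features matter. In addition, regression needs labels, and until a reward is found there are none. We deal with these in turn.

### 4.1 Privacy-Preserving Mechanism

We keep the three kinds of counters used in [1], for visits, rewards and transitions, but index them by actions alone:
$$C^1_{h,a}=\mathbb 1\{a_h=a\},\qquad C^2_{h,a}=r_h\mathbb 1\{a_h=a\},\qquad C^3_{h,a}=\mathbb 1\{a_h=a,\ a_{h+1}=1\},$$
with $C^3_{H,a}=0$. Let $\tau=\tanh(\varepsilon/2)$, so that $\tau\ge0.46\varepsilon$.

**Mechanism $\mathcal M$.** The user picks one of the $3HA$ counters uniformly at random. If its value is $C$, the user sends its name and a sign $\zeta$ with $\mathbb P(\zeta=1)=(1+\tau C)/2$.

Since $(1+\tau)/(1-\tau)=e^\varepsilon$, this mechanism is $\varepsilon$-LDP. It does not read the observations, but the policy does, and the learner can ask its questions through the policy.

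**Proposition 5.** *Let $\mu$ be the law of $x_h$ under a known mixture of deterministic Markov policies. Let $f$ be the constant $1/2$, or $r_h(\cdot,a)$, or $P_hg(\cdot,a)$ for a known $g:\mathcal X\to[0,1]$. Using $\mathcal M$ and deterministic Markov policies, the learner can do either of the following in at most $6HAn$ episodes in expectation:*

1. *estimate $\mu(q)$, for a known $q:\mathcal X\to[0,1]$, with expected error at most $\rho(n)$;*
2. *sample exactly a transcript of $\mathsf{Reg}_n$ on the instance $(\mu,f)$.*

The proof is in App. C.

### 4.2 The Exploration Algorithm

We obtain labels from the regression protocol itself. Run $\mathsf{Reg}_m$ on $(D,1/2)$, that is, on labels that are pure noise. Let $\mathcal R_t$ and $z_t$ be its $t$-th randomizer and message. Fix $x_0\in\mathcal X$ and $\beta\in(0,1)$, draw independent standard Gaussians $Z_t$, and set
$$g_t(x)=\frac{\mathcal R_t(z_t|x,1)-\mathcal R_t(z_t|x,0)}{\varepsilon\,\mathcal R_t(z_t|x_0,0)},\qquad G=\frac1{\sqrt m}\sum_{t=1}^mZ_tg_t .$$
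Let $\bar G$ be $G$ clipped to $[-B,B]$, where $B=\sqrt{2\ln(2\sqrt m/\beta^2)}$. We call $g=(1+\bar G/B)/2$ a *witness* for $D$. It takes values in $[0,1]$.

A protocol that is accurate on every instance must have tested for every possible signal before concluding that there is none. The witness therefore correlates with each of them (App. D).

**Proposition 6.** *Let $\lambda=12\rho(m)/\beta$ and $\kappa=4B\varepsilon\lambda\sqrt m/\beta$. For each fixed $u:[S]\to[-1,1]$ with $D(u)=0$, with probability at least $1-3\beta$,*
$$\|u\|_D\le\lambda+\kappa\,|D(gu)|.$$

With regression complexity $d$, the distortion $\kappa$ is of order $\sqrt d$ and grows only logarithmically with $m$. Using $g(x_{h+1})$ as a label thus requires regression to accuracy about $\alpha/\sqrt d$. This costs $d^2/(\alpha\varepsilon)^2$ users, the order of the lower bound.

Given $m\le n$, set
$$L=\lceil\log_2(2n)\rceil,\qquad N=4SAL,\qquad\beta=\frac1{42H^2A^2S^2L},\qquad\eta=\frac{\rho(n)}\beta,$$
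$$\xi=S\lambda+(S+3)\kappa\eta,\qquad\gamma=H(2NA\eta+6HN^2\xi)+\eta .$$

The algorithm builds mixtures of policies $\Pi_1,\dots,\Pi_H$, and $\mu_h$ denotes the law of $x_h$ under $\Pi_h$. We write $\mathsf{Mean}_h(q)$ and $\mathsf{Fit}_h(f)$ for the outputs of the two procedures of Prop. 5 under $\mu_h$, the first clipped to $[0,1]$. Every call uses fresh episodes.

> **Algorithm 1: one run of LDP-WE (witness exploration)**
>
> Let $\Pi_1$ be any deterministic Markov policy. For $h=1,\dots,H-1$:
>
> 1. **Cells.** For each action $a$, build a witness $g$ for the law of $x_{h+1}$ obtained by following $\Pi_h$ and playing $a_h=a$. Let $\hat f=\mathsf{Fit}_h(P_hg(\cdot,a))$. Starting from $[0,1]$, recursively halve each interval $I$ with $|I|\cdot\mathsf{Mean}_h(\mathbb 1\{\hat f\in I\})>2\eta$. Each final interval $I$ gives a cell $\{x:\hat f(x)\in I\}\times\{a\}$.
> 2. **Reaching the cells.** For each cell $c$, set $\hat Q_h=\mathbb 1_c$. Writing $\hat V_t=\max_a\hat Q_t(\cdot,a)$, compute for $t=h-1,\dots,1$
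> $$\hat Q_t(\cdot,a)=\mathbb 1_{\mathcal K_t}(\cdot,a)\,\mathsf{Fit}_t(P_t\hat V_{t+1}(\cdot,a)).$$
> Let $\pi_c$ be the greedy policy and $\hat v_c=\mathsf{Mean}_1(\hat V_1)$.
> 3. **Update.** Let $\mathcal K_h$ be the union of the cells with $\hat v_c\ge5\gamma$. Let $\Pi_{h+1}$ be uniform over all the $\pi_c$.
>
> Return the greedy policy for the functions computed, for $h=H,\dots,1$, by
> $$\hat Q_h(\cdot,a)=\mathsf{Fit}_h(r_h(\cdot,a))+(H-h)\,\mathsf{Fit}_h\Big(\frac{P_h\hat V_{h+1}(\cdot,a)}{H-h}\Big),$$
> where the last term is absent for $h=H$.

A run aborts, returning an arbitrary policy, if some $(h,a)$ needs more than $3SL$ halvings or if it needs more than $24HAn/\beta$ episodes. For confidence $1-\delta$, LDP-WE makes $\lceil4\ln(2/\delta)\rceil$ independent runs. It evaluates each returned policy for $n$ episodes and keeps the best.

### 4.3 Regret Guarantees

**Theorem 7.** *LDP-WE with the mechanism $\mathcal M$ is $\varepsilon$-LDP. Under Asm. 2, there is a universal polynomial $\Lambda$ in $S,A,H,\ln(2n),\ln(2/\delta)$ such that, on every block MDP over $\mathcal O$, the algorithm uses at most $\Lambda n$ episodes and with probability at least $1-\delta$ returns $\hat\pi$ with*
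$$V^\star-V^{\hat\pi}\le\Lambda\,\rho(m)\big(1+\varepsilon\sqrt m\,\rho(n)\big).$$
*If $\mathcal O$ has regression complexity $d$ and $m=n\le K$, the right side is at most $2\Lambda d/(\varepsilon\sqrt n)$. Taking $m=n=\min\{K,\lceil(dK/\varepsilon)^{2/3}\rceil\}$ and $\delta=1/K$, and then playing $\hat\pi$, gives*
$$\mathbb E\Delta(K)\le\mathrm{poly}(S,A,H,\ln(2K))\cdot(dK/\varepsilon)^{2/3}.$$

The proof is in App. E. The observation space and the decoders enter the bound only through $\rho$.

## 5 Choice of Regression Protocol

Any protocol satisfying Asm. 2 can be used with the same mechanism $\mathcal M$. App. F analyzes two.

**Proposition 8.** *The family $\mathcal O_d$ satisfies Asm. 2 with $\rho(n)=O\big(\ln^2(2dn)\sqrt{d/n}/\varepsilon\big)$.*

**Proposition 9.** *Let $\psi$ be a known map from $\mathcal X$ to the unit ball of $\mathbb R^d$. Consider binary decoders $\mathbb 1\{\langle w,\psi(x)\rangle>0\}$ with $\|w\|_2\le1$ and $|\langle w,\psi(x)\rangle|\ge1/d$ for all $x$. Under every law of $x$, private regression to expected error $\alpha$ takes $\mathrm{poly}(d,1/\alpha)/\varepsilon^2$ users.*

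**Optimality.** Take $S,A,H$ as in Thm. 3. By Thm. 3, Thm. 7 and Prop. 8, the minimax sample complexity and the minimax regret over $\mathcal O_d$ are
$$\widetilde\Theta\Big(\frac{d^2}{\alpha^2\varepsilon^2}\Big)\qquad\text{and}\qquad\widetilde\Theta\Big(\min\Big\{K,\Big(\frac{dK}\varepsilon\Big)^{2/3}\Big\}\Big),$$
the first for $\alpha$ below a constant. Both rates are the same for fixed and for adaptive randomizers. For comparison, when $H=1$ one regression per action suffices, and the sample complexity is $\widetilde O(d/(\alpha\varepsilon)^2)$.

**Slower rates.** If $\rho$ decays polynomially, choose $m$ with $\rho(m)\le\alpha/(2\Lambda)$ and $n\ge m$ with $\rho(n)\le1/(\varepsilon\sqrt m)$. Thm. 7 then gives polynomial sample complexity. In particular, block MDPs with the decoders of Prop. 9 are learnable with the fixed randomizer $\mathcal M$. In supervised learning, by contrast, non-interactive LDP needs exponentially many users for large-margin halfspaces [22].

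## 6 Conclusion

With rich observations, the cost of local privacy is no longer multiplicative. The worst-case regret grows as $K^{2/3}$, and exploration squares the complexity of private prediction. A fixed randomizer on actions and rewards attains these rates. For low-rank MDPs no polynomial relation holds.

Our bounds are tight in $d$, $K$, $\alpha$ and $\varepsilon$ for the worst family of a given complexity. Particular families, such as tabular ones, are easier, and characterizing those that admit $\sqrt K$ regret is open. The polynomial in $S,A,H$ is large, and we have not optimized it. Unlike [1], we also assume that all users share one initial distribution.

# Appendix

## A Regret Lower Bound (Proof of Thm. 3)

We start with a contraction inequality in the style of [2]. Let $M_0$ be a reference MDP and $(M_\theta)$ a finite family, and write $\mathrm{avg}_\theta$ for the uniform average. Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of the learner's randomness and messages. Let $E_0^\pi$ and $E_\theta^\pi$ denote expectations over one trajectory of $\pi$.

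**Lemma 10.** *Suppose that $\mathrm{avg}_\theta(E_\theta^\pi F-E_0^\pi F)^2\le c^2p_\pi$ for every policy $\pi$ and every function $F$ of the trajectory with $|F|\le1$. Let $T=\mathbb E_0\sum_kp_{\pi_k}$. Then $\mathrm{avg}_\theta\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)\le3\varepsilon c\sqrt{T/2}$.*

*Proof.* Fix $\pi$, a randomizer $\mathcal R$ and a trajectory $X_0$, and put $\mathcal R_0=\mathcal R(\cdot|X_0)$. The function $F_z(X)=(\mathcal R(z|X)/\mathcal R_0(z)-1)/(e^\varepsilon-1)$ is bounded by $1$. Let $m_0$ and $m_\theta$ be the densities of the message. Since $m_\theta\ge e^{-\varepsilon}\mathcal R_0$,
$$\mathrm{KL}(m_0\|m_\theta)\le\int\frac{(m_0-m_\theta)^2}{m_\theta}\le e^\varepsilon(e^\varepsilon-1)^2\int\mathcal R_0(z)\,(E^\pi_\theta F_z-E_0^\pi F_z)^2\,dz .$$
The average over $\theta$ is at most $9\varepsilon^2c^2p_\pi$. In the chain rule for $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)$, the past is drawn from $\mathbb P_0$, which does not depend on $\theta$. Hence $\mathrm{avg}_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le9\varepsilon^2c^2T$. Pinsker's and Jensen's inequalities conclude. ∎

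**The instances.** Fix $\alpha\in\{1/2,1/4,\dots\}$ and let $q_h=\alpha2^{1-h}$. For $\theta=(\theta_1,\dots,\theta_H)$ with $\theta_h\in[d/q_h]$, the MDP $M_\theta$ uses the emission $(q_h,\theta_h)$ at step $h$. We write $v_h$ for the vector in $x_h$. The actions are $-1$, $1$ and *leave*.

- The state $s_1$ equals $1$ and $-1$ with probability $\alpha/2$ each, and $0$ otherwise. Thus $v_1\sim\nu_{q_1}$.
- Leaving, or being in $\bot$, leads to $\bot$. Otherwise $s_{h+1}$ is uniform on $\{\pm1\}$ if $a_h=s_h$, and is $0$ if $a_h\ne s_h$.
- Leaving at step 1 pays $1/2$. Playing $a_H=s_H$ pays $1$. Nothing else pays.

The reference $M_0$ has the same initial law and no final reward. A user who has not left moves to $1$ and $-1$ with probability $q_{h+1}/2$ each, and to $0$ otherwise. This is also a block MDP over $\mathcal O_d$. In it, each $v_h\sim\nu_{q_h}$ is independent of the past.

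Let $\chi_h$ indicate that none of $a_1,\dots,a_h$ is *leave*. Let $p_\pi=E^\pi\chi_1$, which is the same in all these MDPs. Let $W_\theta(\pi)$ be the probability of the final reward in $M_\theta$. Earning it requires $a_h=s_h$ at every step.

**The final reward is rare.** Let $\bar W(\theta_1)=E^\pi[\chi_1\mathbb 1\{v_{1,\theta_1}\ne0\}]$. Then $W_\theta\le\bar W(\theta_1)\le\alpha$.

Consider a history before step $h\ge2$ in which every action matched the state. Its law does not involve $\theta_h$. Given this history, $v_h$ has density $|v_{\theta_h}|/q_h$ with respect to $\nu_{q_h}$. Let $\bar a(v)$ be the probability of playing $1$ minus that of playing $-1$. Averaged over $\theta_h$, the probability of another match is at most
$$\mathrm{avg}_{\theta_h}\frac{\nu_{q_h}(|v_{\theta_h}|+\bar a\,v_{\theta_h})}{2q_h}=\frac12+\frac{\nu_{q_h}(\bar a\sum_iv_i)}{2d}\le\frac12+\frac1{2\sqrt d}\le\frac34,$$
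because $\sum_iv_i$ has second moment $d$. Since $(3/4)^{H-1}\le d^{-2}$, we get $\mathrm{avg}_{\theta_2,\dots,\theta_H}W_\theta\le\bar W(\theta_1)/d^2$.

The $d/\alpha$ functions $\mathbb 1\{v_{1,i}\ne0\}-\alpha$ are orthogonal, with squared norms at most $\alpha$. Bessel's inequality gives $\mathrm{avg}(\bar W-\alpha p_\pi)^2\le\alpha^2p_\pi/d$, so $\mathrm{avg}\,\bar W^2\le4\alpha^2p_\pi$. Using $W_\theta^2\le\bar WW_\theta$, we obtain
$$\mathrm{avg}_\theta W_\theta\le\alpha/16,\qquad\mathrm{avg}_\theta W_\theta^2\le4\alpha^2p_\pi/d^2.\tag{1}$$

**Only pairs of indices are visible.** Let $|F|\le1$, and let $F_0$ be $F$ evaluated with the final reward set to zero. Then $|E_\theta^\pi F-E_\theta^\pi F_0|\le2W_\theta$ and $E_0^\pi F=E_0^\pi F_0$. Define
$$Y_h=\mathbb 1\{v_{h,\theta_h}=a_h\}-q_{h+1},\qquad Z_h=\frac{\mathbb 1\{v_{h,\theta_h}\ne0\}-q_h}{q_h(1-q_h)},\qquad w_h=\chi_hY_hZ_{h+1}.$$
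When $\chi_h=1$, the factor $1+w_h$ equals $\mathbb 1\{v_{h+1,\theta_{h+1}}\ne0\}/q_{h+1}$ after a match, and $\mathbb 1\{v_{h+1,\theta_{h+1}}=0\}/(1-q_{h+1})$ otherwise. The observations and actions under $M_\theta$ therefore have density $\prod_{h<H}(1+w_h)$ with respect to $M_0$.

Grouping the terms of this product by their first and last factors gives
$$\prod_{h<H}(1+w_h)-1=\sum_{h\le l<H}T_{hl},\qquad T_{hh}=w_h,\qquad T_{hl}=w_hw_l\prod_{h<t<l}(1+w_t)\quad(l>h).$$

Fix $h\le l$ and all indices other than $\theta_h$ and $\theta_{l+1}$. Let $\bar P$ be the trajectory law in $M_0$, multiplied by $|Z_{h+1}|\prod_{h<t<l}(1+w_t)$ if $l>h$. This weight is determined by the history up to $x_l$, and has conditional mean $2$ given the history up to $a_h$. So $\bar P$ has mass at most $2$ and does not depend on $(\theta_h,\theta_{l+1})$. After normalization, the history up to $a_h$ has its law under $M_0$, and $v_{l+1}\sim\nu_{q_{l+1}}$ is independent of it.

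Consequently, for each $b=\pm1$, the $d^2/(q_hq_{l+1})$ functions
$$e^b_{ij}=\big(\mathbb 1\{v_{h,i}=b\}-q_{h+1}\big)\,\frac{\mathbb 1\{v_{l+1,j}\ne0\}-q_{l+1}}{q_{l+1}(1-q_{l+1})}$$
are orthogonal in $L^2(\bar P)$, with squared norms at most $4q_{h+1}/q_{l+1}$. The first factor is centered because $q_{h+1}=q_h/2$.

Splitting according to the value of $a_h$, we can write
$$E_0^\pi[F_0T_{hl}]=\sum_{b=\pm1}\bar P\big(G_b\,e^b_{\theta_h\theta_{l+1}}\big),$$
where $G_b$ does not depend on $(\theta_h,\theta_{l+1})$ and $|G_b|\le\chi_h\mathbb 1\{a_h=b\}$. In particular $\sum_b\bar P(G_b^2)\le2p_\pi$. By Bessel's inequality,
$$\mathrm{avg}_\theta\big(E_0^\pi[F_0T_{hl}]\big)^2\le2\cdot\frac{q_hq_{l+1}}{d^2}\cdot\frac{4q_{h+1}}{q_{l+1}}\cdot2p_\pi=\frac{8q_h^2p_\pi}{d^2}.$$
We now sum by Minkowski's inequality, using $\sum_hq_h\le2\alpha$, (1) and $H\ge4$:
$$\big(\mathrm{avg}_\theta(E_\theta^\pi F-E_0^\pi F)^2\big)^{1/2}\le(6H+4)\frac{\alpha\sqrt{p_\pi}}d\le\frac{7H\alpha\sqrt{p_\pi}}d.$$
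Lemma 10 then gives $\mathrm{avg}_\theta\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)\le15\varepsilon H\alpha\sqrt T/d$.

**Finishing the proof.** Let $T_0=(d/(80\varepsilon H\alpha))^2$. The expected regret in $M_0$ is $T/2$, which exceeds $T_0/2$ if $T>T_0$.

Suppose instead that $T\le T_0$, so that the average total variation is at most $3/16$. In $M_\theta$, leaving exactly when $s_1=0$ and otherwise matching every state earns $(1+\alpha)/2$. Every policy satisfies $V^\pi\le1/2+W_\theta(\pi)$. The variable $\Xi_\theta=\sum_kW_\theta(\pi_k)/(K\alpha)$ lies in $[0,1]$, and $\mathrm{avg}_\theta\mathbb E_0\Xi_\theta\le1/16$ by (1). Hence $\mathrm{avg}_\theta\mathbb E_\theta\Xi_\theta\le1/4$, and some $M_\theta$ has expected regret at least $K\alpha/4$.

Let $\Gamma=(dK/(\varepsilon H))^{2/3}$, and let $\alpha$ be the largest power of two not exceeding $\min\{1/2,\Gamma/K\}$. Then $K\alpha/4\ge\min\{K,\Gamma\}/8$ and $T_0/2\ge\Gamma/12800$. This proves the first claim.

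For the second claim, the budget forces $T\le T_0$. Apply the same argument to $\Xi_\theta=W_\theta(\hat\pi)/\alpha$. ∎

## B Low-Rank MDPs (Proof of Thm. 4)

**The class.** Let $\mathcal X=\{0,1\}^k$ and $r=\sqrt{k\ln(8k)/2}$. For nonempty $J\subseteq[k]$, put $t_J(x)=\sum_{i\in J}x_i$. Let $\phi_J(x)=1$ if $t_J(x)$ is even and $|t_J(x)-|J|/2|\le r$, and $\phi_J(x)=0$ otherwise. This is the low-degree approximation of parity from [23].

As a function of $t_J$, the decoder changes value at most $D=\lceil2r\rceil+2$ times. So $2\phi_J-1$ is the sign of a product $\pm\prod_j(2t_J-c_j)$ of at most $D$ factors, with odd integers $0<c_j<2k$. This product has absolute value at least $1$. Its coefficients on the at most $(k+1)^D$ multilinear monomials of degree at most $D$ have $\ell_1$ norm at most $(4k)^D$. Prop. 9 therefore applies with $d=(4k)^{2D}$, which proves part 1.

**The instances.** Let $\theta=(J_1,\dots,J_k,a_1^\star,\dots,a_k^\star)$. Call step $h$ successful if $\phi_{J_h}(x_h)=1$ and $a_h=a_h^\star$. Set $\sigma_1=1$. Set $\sigma_{h+1}=1$ after a successful step and $\sigma_{h+1}=-1$ otherwise.

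The observation $x_h$ has density $1+\sigma_h(-1)^{t_{J_h}(x_h)}$ with respect to the uniform law, so the transitions have rank two. A successful last step pays $1$, and nothing else pays. This reward requires every step to be successful.

By Hoeffding's inequality, $\phi_{J_h}(x_h)=1$ with probability at least $1-1/(2k)$ when $\sigma_h=1$. Thus $V^\star\ge1/2$. The reference $M_0$ has independent uniform observations and no reward.

**Indistinguishability.** The value of $\pi$ in $M_\theta$ satisfies
$$W_\theta(\pi)\le E_0^\pi\prod_h\big(1+(-1)^{t_{J_h}(x_h)}\big)\mathbb 1\{a_h=a_h^\star\}.$$
The right side sums to $1$ over $a^\star$. Hence $\mathrm{avg}_\theta W_\theta^2\le\mathrm{avg}_\theta W_\theta\le2^{-k}$.

Define $F_0$ as in App. A. Telescoping the density gives
$$E_\theta^\pi F_0-E_0^\pi F_0=\sum_h\bar P_h\big(F_0\,\sigma_h(-1)^{t_{J_h}(x_h)}\big),$$
where $\bar P_h$ draws the observations from $M_\theta$ before step $h$ and uniformly from step $h$ on. Neither $\bar P_h$ nor $F_0\sigma_h$ depends on $J_h$, and the parities of $x_h$ are orthonormal under $\bar P_h$. By Bessel's inequality, each term has mean square at most $1/(2^k-1)$.

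Lemma 10 thus applies with $p_\pi=1$ and $c=4k2^{-k/2}$. For $K\le2^k/(72\varepsilon k)^2$, the average total variation is at most $1/8$. The learner's mean reward per episode, averaged over $\theta$, is then at most $2^{-k}+1/8\le1/4$. ∎

## C The Mechanism (Proof of Prop. 5)

Given $q:\mathcal X\to[0,1]$, the learner draws a policy from the mixture and two independent uniform thresholds $U,U'\in[0,1]$. It then modifies the policy at two steps.

- At step $h$, play $a$ if $q(x_h)>U$, and another action otherwise.
- At step $h+1$, when $f=P_hg(\cdot,a)$, play $1$ if $g(x_{h+1})>U'$, and $2$ otherwise.

The counters $C^1_{h,a}$, $C^2_{h,a}$ and $C^3_{h,a}$ then have means $\mu(q)$, $\mu(q\,r_h(\cdot,a))$ and $\mu(q\,P_hg(\cdot,a))$. So each of $\mu(q)$ and $\mu(qf)$ is the mean of a counter under an available random choice of policy. For $f=1/2$, use $q/2$ in place of $q$.

**Part 1.** Average $\zeta/\tau$ over $n$ messages that name the required counter. This takes $3HAn$ episodes in expectation. The estimate is unbiased, with standard deviation at most $1/(\tau\sqrt n)\le\rho(n)$.

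**Part 2.** The law $\mu$ is a mixture of the $O_h(\cdot|s)$, so $(\mu,f)$ is a regression instance. It suffices to simulate one message of an $(\varepsilon/15)$-LDP randomizer $\mathcal R$. Let $\omega=e^{\varepsilon/15}-1$, so that $6\omega\le0.42\varepsilon\le\tau$.

Draw $z\sim\mathcal R(\cdot|x_0,0)$ and set $\psi_y(x)=\mathcal R(z|x,y)/\mathcal R(z|x_0,0)-1\in[-\omega,\omega]$. Splitting $\psi_0$ and $\psi_1$ into positive and negative parts gives
$$\mathbb E\,\psi_y(x)=\mu(\psi_0)+\mu(\psi_1f)-\mu(\psi_0f)=\omega\sum_{i=1}^6\sigma_im_i,$$
where the $\sigma_i$ are known signs and each $m_i$ is the mean of a counter as above.

Draw $i$ uniformly and run one episode for $m_i$. Reject $z$ if the message names another counter. Otherwise accept $z$ with probability $(1+6\omega\sigma_i\zeta/\tau)/2$. Given $z$, the acceptance probability is
$$\frac{1+\mathbb E\,\psi_y(x)}{6HA}=\frac{\mathbb E\,\mathcal R(z|x,y)}{6HA\,\mathcal R(z|x_0,0)}.$$
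An attempt therefore succeeds with probability $1/(6HA)$, and an accepted $z$ has density $\mathbb E\,\mathcal R(\cdot|x,y)$. Repeat independent attempts until one succeeds. ∎

## D The Witness (Proof of Prop. 6)

We may assume that $\|u\|_D\ge\lambda$. Put $u'=\lambda u/\|u\|_D$. Let $\mathbb P_0$ and $\mathbb P_\pm$ be the laws of the transcript of $\mathsf{Reg}_m$, including its internal randomness, on the instances $(D,1/2)$ and $(D,(1\pm u')/2)$.

Let $m_t$ be the conditional density of $z_t$ under $\mathbb P_0$. Then
$$\frac{d\mathbb P_\pm}{d\mathbb P_0}=\prod_t(1\pm\ell_t),\qquad\ell_t=\frac{\varepsilon\,\mathcal R_t(z_t|x_0,0)}{2m_t(z_t)}\,D(g_tu').$$
Privacy gives $|g_t|\le1$ and $\ell_t^2\le\frac34\varepsilon^2D(g_tu')^2$.

**The transcript is sensitive to $u$.** Define the events
$$\mathcal E=\Big\{\sum_t\ell_t^2\le3/4\Big\},\qquad\mathcal B=\{\|\hat f-1/2\|_D<\lambda/4\}.$$
By Markov's inequality, each of $\mathbb P_0(\mathcal B^c)$, $\mathbb P_+(\mathcal B)$ and $\mathbb P_-(\mathcal B)$ is at most $4\rho(m)/\lambda=\beta/3$.

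On $\mathcal E$, the two likelihood ratios have product $\prod_t(1-\ell_t^2)\ge1/4$, so their sum is at least $1$. Hence
$$\mathbb P_0(\mathcal E)\le\mathbb P_0(\mathcal B^c)+\mathbb P_+(\mathcal B)+\mathbb P_-(\mathcal B)\le\beta.$$
Outside $\mathcal E$ we have $\sum_tD(g_tu)^2\ge\|u\|_D^2/(\varepsilon\lambda)^2$.

**Combining and clipping.** Given a transcript outside $\mathcal E$, the variable $D(Gu)$ is a centered Gaussian with standard deviation at least $\|u\|_D/(\varepsilon\lambda\sqrt m)$. So with probability at least $1-\beta$,
$$|D(Gu)|\ge\frac{\beta\|u\|_D}{\varepsilon\lambda\sqrt m}\ge\frac\beta{\sqrt m}.$$

Each $G(x)$ is a centered Gaussian of variance at most $1$, so $\mathbb E\|G-\bar G\|_D\le e^{-B^2/2}=\beta^2/(2\sqrt m)$. With probability at least $1-\beta$ we thus have $\|G-\bar G\|_D\le\beta/(2\sqrt m)$, and clipping loses at most half of the lower bound above. Since $D(u)=0$, we conclude that $|D(gu)|=|D(\bar Gu)|/(2B)\ge\|u\|_D/\kappa$. ∎

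## E Regret Upper Bound (Proof of Thm. 7)

Privacy holds because each user sends one message through $\mathcal M$. We analyze one run, ignoring its episode limit at first.

**Good Event.** Fix $(h,a)$. Let $p_s$ be the weight of state $s$ in $\mu_h$, and let $P_s$ be the law of $x_{h+1}$ after $(s,a)$. The witness $g$ is built for $D=\sum_sp_sP_s$. Write $f(s)=P_s(g)$.

For states $s,s'$ of positive weight, consider
$$u=\min\{p_s,p_{s'}\}\,\frac{d(P_s-P_{s'})}{dD}.$$
By the block structure, $u$ depends only on the next hidden state. It also satisfies $|u|\le1$ and $D(u)=0$. By Prop. 6, with probability at least $1-3\beta$,
$$w\,\|P_s-P_{s'}\|_1\le\lambda+\kappa w\,|f(s)-f(s')|\qquad\text{for all }0\le w\le\min\{p_s,p_{s'}\}.\tag{2}$$

By Markov's inequality, each call to $\mathsf{Mean}$ or $\mathsf{Fit}$ has error at most $\eta$ with conditional probability at least $1-\beta$. The good event is that all these bounds hold. Its complement has probability at most
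$$\beta\big[HA(3S^2+1+7SL)+HN(HA+1)+2HA\big]\le21H^2A^2S^2L\,\beta=\tfrac12.$$

There are at most $1/\beta$ calls, witnesses included. The expected length of the run is therefore at most $6HAn/\beta$, and the episode limit is exceeded with probability at most $1/4$. So with probability at least $1/4$ the good event holds and the limit is respected. We assume this until the last step.

**The cells are few and nearly homogeneous.** Fix $(h,a)$ and write $\mu(I)=\mu_h(\hat f\in I)$. A halved interval satisfies $|I|>2\eta$ and $|I|\mu(I)>\eta$. Since $\|\hat f-f\|_{\mu_h}\le\eta$, such an interval lies at distance less than $|I|$ from some value $f(s)$.

There are at most $3S$ such dyadic intervals of each length. There are at most $L$ possible lengths, because $\eta\ge1/\sqrt n$. So the run does not abort, and each layer has at most $N$ cells. Every final interval satisfies $|I|\mu(I)\le3\eta$.

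Consider a cell $c=E\times\{a\}$ with interval $I$. Let $w_s=\mu_h(E\cap\{\phi=s\})\le p_s$, and let $e_s$ be the integral of $|\hat f-f|$ over the same set. Then $\sum_se_s\le\eta$ and $w_s\,\mathrm{dist}(f(s),I)\le e_s$.

Let $s_c$ maximize $w_s$, and put $P_c=P_{s_c}$. Since $w_s\le w_{s_c}$,
$$\sum_{s\ne s_c}w_s|f(s)-f(s_c)|\le\sum_{s\ne s_c}\big(e_s+w_s|I|+e_{s_c}\big)\le(S+3)\eta.$$
Also $w_s\le\min\{p_s,p_{s_c}\}$, so (2) applies with $w=w_s$. For every $F:\mathcal X\to[0,1]$ we obtain
$$\int_E|P_hF(x,a)-P_c(F)|\,\mu_h(dx)\le\sum_sw_s\|P_s-P_c\|_1\le\xi.\tag{3}$$

**Coverage.** For a Markov policy $\pi$, let $\nu_h^\pi$ be the sub-probability law of $(x_h,a_h)$ on the event that $(x_t,a_t)\in\mathcal K_t$ for all $t<h$. Put $b_h=6N^2\xi(h-1)$. We prove by induction on $h$ that
$$\nu_h^\pi(F)\le2N\mu_h(F)+b_h\qquad\text{for all }\pi\text{ and all }F:\mathcal X\to[0,1].\tag{4}$$
This is clear for $h=1$. Assume that it holds up to step $h$.

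*Planning is accurate.* For a cell $c$ of layer $h$, telescoping gives
$$\mu_1(\hat V_1)-\nu_h^\pi(c)=\sum_{t\le h}\nu_t^\pi(\hat V_t-\hat Q_t)+\sum_{t<h}\nu_t^\pi\big(\hat Q_t-\mathbb 1_{\mathcal K_t}P_t\hat V_{t+1}\big).\tag{5}$$
The first sum is nonnegative, and it vanishes for $\pi=\pi_c$. For the second, apply (4) to the pointwise regression error, maximized over actions. Each term is then at most $2NA\eta+b_t$ in absolute value. Adding the error of $\hat v_c$, we get
$$\sup_\pi\nu_h^\pi(c)\le\hat v_c+\gamma,\qquad\nu_h^{\pi_c}(c)\ge\hat v_c-\gamma.$$
Since $b_h\le\gamma$, it follows that for every $\pi$,
$$\nu_h^\pi(c)\le6\gamma\quad\text{if }\hat v_c<5\gamma,\qquad\qquad\nu_h^\pi(c)\le2\big(\nu_h^{\pi_c}(c)-b_h\big)\quad\text{if }\hat v_c\ge5\gamma.\tag{6}$$

*The next layer is covered.* By (4), each $\nu_h^\pi$ splits into a measure whose $x$-marginal is at most $2N\mu_h$ and a remainder of mass at most $b_h$. Applying (3) to the first part gives
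$$\nu_{h+1}^\pi(F)\le b_h+\sum_{c:\,\hat v_c\ge5\gamma}\big(\nu_h^\pi(c)P_c(F)+2N\xi\big).$$
The same splitting for $\pi_c$ gives
$$\mathbb E^{\pi_c}F(x_{h+1})\ge\big(\nu_h^{\pi_c}(c)-b_h\big)P_c(F)-2N\xi.$$
Combining these two bounds with (6),
$$\nu_{h+1}^\pi(F)\le b_h+\sum_c\big(2\,\mathbb E^{\pi_c}F(x_{h+1})+6N\xi\big)\le2N\mu_{h+1}(F)+b_{h+1}.$$
This proves (4).

**The final policy.** By (6), any policy visits a discarded cell with probability at most $6HN\gamma$. So for all $\pi$, $h$ and $F:\mathcal X\to[0,1]$,
$$\mathbb E^\pi F(x_h)\le2N\mu_h(F)+b_H+6HN\gamma.$$
In the last backward induction, the residual $|\hat Q_h-r_h-P_h\hat V_{h+1}|$ therefore has expectation at most $H(2NA\eta+b_H+6HN\gamma)\le7H^2N\gamma$ under every policy.

We telescope as in (5), once for an optimal policy and once for the greedy policy. The suboptimality of the latter is at most
$$14H^3N\gamma\le126H^5N^3\xi,$$
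where we used $\kappa\ge1$, which gives $\eta\le\xi$ and $\gamma\le9H^2N^2\xi$. Finally,
$$\xi=\frac{12S}\beta\,\rho(m)+\frac{48(S+3)B}{\beta^3}\,\varepsilon\sqrt m\,\rho(m)\rho(n),$$
so the bound has the claimed form.

**Confidence and regret.** Among $R=\lceil4\ln(2/\delta)\rceil$ runs, at least one succeeds with probability at least $1-\delta/2$.

To evaluate a policy $\pi$, record $3HA\zeta/\tau$ when the message names a reward counter, and $0$ otherwise. This variable has mean $V^\pi$ and is bounded by $7HA/\varepsilon$. By Hoeffding's inequality, all $R$ estimates are accurate to $7HA\sqrt{2\ln(4R/\delta)/n}/\varepsilon$ with probability at least $1-\delta/2$. This error is absorbed in the bound because $\rho(m)\ge3/(\varepsilon\sqrt n)$. The first claim follows.

With regression complexity $d$, $m=n$ and $\delta=1/K$, the expected regret is at most
$$H\Lambda n+\frac{2\Lambda Kd}{\varepsilon\sqrt n}+H.$$
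If $(dK/\varepsilon)^{2/3}\le K$, the stated choice of $n$ gives the result. Otherwise the trivial bound $HK$ does. ∎

## F Regression Protocols

Both protocols use randomized response to estimate means. By Hoeffding's inequality, $n'$ users estimate the mean of a function bounded by $M$ to within $O(M\sqrt{\ln(2/\delta)/n'}/\varepsilon)$ with probability $1-\delta$, at privacy level $\varepsilon/15$.

### F.1 Sparse Observations (Proof of Prop. 8)

Let $\iota=\ln(2dn)$ and $k=\lceil\log_2(dn)\rceil$. We may assume that $n\ge16(k+1)$, since the claim is trivial otherwise. Let $P=\sum_{s\ne\bot}p_s$, and let $\bar f$ be the mean of $f$ given $s\ne\bot$ (or $0$ if $P=0$).

For $b=\pm1$ and $e\in\{0,1\}$, a user forms the vector with coordinates
$$Z_i^{b,e}=\mathbb 1\{\mathrm{in}\}\,y^e\,\big(\mathbb 1\{v_i=b\}-q/2\big),$$
where $y^0=1$. The user can read $q$ from the length of $v$. Every coordinate $i\ne\theta$ has mean zero. Coordinate $\theta$ has mean
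$$m^{b,0}=p_b-Pq/2,\qquad m^{b,1}=p_bf(b)-\bar fPq/2 .$$

**First half of the users.** Draw independent uniform sign sequences $\sigma^1,\dots,\sigma^k\in\{\pm1\}^{\mathbb N}$, and let $\sigma^0\equiv1$. Given these, $\langle\sigma^j,Z^{b,e}\rangle$ has mean $\sigma^j_\theta m^{b,e}$.

Its absolute value is at most $1+|\Sigma|$, where $\Sigma$ is a sum of independent centered terms, each bounded by $1$, with total variance at most $d/2$. Bernstein's inequality gives $\mathbb P(|\Sigma|>s)\le2e^{-s/(2\sqrt d)}$ for $s\ge\sqrt d$. So clipping at a level $O(\sqrt d\,\iota)$ changes the mean by at most $1/n$. With probability at least $1-1/n$, we can thus estimate all $4(k+1)$ means to within
$$t=O\big(\iota^2\sqrt{d/n}/\varepsilon\big).$$

Choose the pair $(b,e)$ whose estimate for $j=0$ is largest in absolute value. Let $\hat\sigma^j$ be the sign of the product of its $j$-th and $0$-th estimates, and let $\mathcal B=\{i:\sigma_i^j=\hat\sigma^j\text{ for }j=1,\dots,k\}$. Define $\hat\phi(\mathrm{out},v)=\bot$ and $\hat\phi(\mathrm{in},v)=\mathrm{sign}\sum_{i\in\mathcal B}v_i$, with $\mathrm{sign}\,0=0$.

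We claim that $f$ is close in $L^1(D)$ to a function of $\hat\phi$.

- Suppose that some $|m^{b,e}|$ exceeds $3t$. The chosen pair then has $|m^{b,e}|>t$, so $\mathcal B=\{i:\sigma_i^j=\sigma_\theta^j\text{ for all }j\}$. The decoder built from this set errs only if another of its coordinates is nonzero. Averaged over the signs, this has probability at most $d2^{-k}\le1/n$.
- Otherwise $p_b|f(b)-\bar f|=|m^{b,1}-\bar fm^{b,0}|\le6t$ for $b=\pm1$, and hence $p_0|f(0)-\bar f|\le12t$. So $f$ is within $24t$ of a function of the in/out flag, which $\hat\phi$ determines.

Conditional expectation is a contraction in $L^1$. So the distance from $f$ to $\mathbb E[y\mid\hat\phi]$ is at most twice its distance to any function of $\hat\phi$.

**Second half of the users.** For each of the four values $s$, estimate $\mathbb P(\hat\phi=s)$ and $\mathbb E[y\mathbb 1\{\hat\phi=s\}]$ by $\hat P_s$ and $\hat Y_s$. All eight estimates are accurate to $t$ with probability at least $1-1/n$. On $\{\hat\phi=s\}$, output the value $\hat f_s\in[0,1]$ that minimizes $|\hat Y_s-\hat f_s\hat P_s|$. The minimum is at most $2t$, so
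$$\mathbb P(\hat\phi=s)\,\big|\hat f_s-\mathbb E[y\mid\hat\phi=s]\big|\le4t.$$
The total expected error is $O(t+1/n)$. ∎

### F.2 Large-Margin Decoders (Proof of Prop. 9)

We use the statistical query form of the perceptron [24]. Under any law of $x$, it finds a classifier that disagrees with $\phi$ with probability at most $\alpha^2$. It needs only $\mathrm{poly}(d,1/\alpha)$ expectations $\mathbb E\,\Psi(x,\phi(x))$ with $|\Psi|\le1$, each to within $1/\mathrm{poly}(d,1/\alpha)$.

If $|f(1)-f(0)|\le\alpha$, some constant on an $\alpha$-grid has squared error $O(\alpha^2)$. Otherwise we use the identity
$$\mathbb E\,\Psi(x,\phi(x))=\mathbb E\Big[\Psi(x,0)+\big(\Psi(x,1)-\Psi(x,0)\big)\frac{y-f(0)}{f(1)-f(0)}\Big],$$
whose integrand is $O(1/\alpha)$.

Run the perceptron, within its query budget, for every guess of $(f(0),f(1))$ that lies on a sufficiently fine inverse-polynomial grid and has gap at least $\alpha/2$. Answer its queries by randomized response. For the closest guess, all answers are within tolerance with probability at least $1-\alpha$. Assigning the guessed values to the two classes then gives a predictor with squared error $O(\alpha^2)$.

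Finally, estimate $\mathbb E(y-\hat f(x))^2$ to within $\alpha^2$ for every candidate, constants included, with total failure probability $\alpha$. Keep the best candidate. Unless a failure occurred, its squared error is $O(\alpha^2)$, so its expected $L^1$ error is $O(\alpha)$. The protocol uses $\mathrm{poly}(d,1/\alpha)/\varepsilon^2$ users, and rescaling $\alpha$ concludes. ∎
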